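\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of the Finite-time Guarantees for the\\ Sampling-based Gittins Index Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the finite-time guarantees for the sampling-based Gittins index approximation of Baas, Boucherie and Braaksma: a confidence interval for the index, and $\epsilon$-optimality of the resulting policy. The interval comes from one induction on an exponential moment of the iterates. The policy guarantee comes from paying a one-time bonus to the chosen arm. The only external results used are Hoeffding's lemma and the Gittins index theorem. The $\epsilon$-optimality theorem is proved exactly as originally stated. The original confidence interval is shown to be false because of its truncation term, and is proved with a sharp replacement for that term.
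\end{abstract}

\noindent{\bf Keywords:} Gittins Index $\cdot$ Stochastic Approximation $\cdot$ Optimal Stopping $\cdot$ Nested Simulation

\section{Introduction}

In a family of alternative bandit processes (FABP), one of several independent Markov reward processes is advanced in each period, with the aim of maximizing expected discounted reward. \citet{gittins1979} showed that it is optimal to advance a process whose state has the largest index. For small state spaces, and for the standard Bernoulli and Gaussian models, this index can be computed by dynamic programming (\citet{edwards2019}).

For processes that can only be simulated, \citet{baas2023}, henceforth BBB, introduced the sampling-based Gittins index approximation (SBGIA). It truncates the stopping problem that defines the index, estimates its value by the nested simulation of \citet{chen2018}, and finds a root by stochastic approximation (\citet{robbins1951}). Their main result is a finite-time guarantee in two parts: a confidence interval for the index (their Theorem~5) and $\epsilon$-optimality of the policy that uses the estimated indices (their Theorem~6). We refer throughout to the arXiv version of July 2023; we have not seen the text of the journal version.

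The only proof we know is that of BBB. It encloses the iterates between two auxiliary sequences, derives and solves a mean-square recursion for these, and applies Chebyshev's inequality and a union bound. Truncation is treated through an auxiliary reward process on path space. Two further ingredients are imported: the analysis of the nested estimator from \citet{chen2018}, and a bound on the loss of a policy from \citet{glazebrook1982}.

This paper gives a more direct argument that includes both ingredients. One induction on the hyperbolic cosine of the error handles the bias, the noise and both tails together, and yields an explicit interval without auxiliary sequences. The form stated by BBB, whose hypothesis refers to such sequences, is a short pathwise estimate. For the policy, a bonus on the next pull of the chosen arm makes that arm optimal, so choosing it cannot lose more than the bonus.

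Theorem~6 of BBB is proved with its original hypotheses and constants. Their Theorem~5 cannot be proved as printed: in Example~\ref{ex:counter} its interval has coverage probability zero. We prove it with the truncation term changed as follows, and otherwise as stated:
\begin{equation}\label{eq:change}
\frac{\E_s[\gamma^\sigma\nu(S_\sigma)^+]}{1-\E_s[\gamma^\sigma]}
\qquad\text{is replaced by at most}\qquad
\frac{\E_s[\gamma^\sigma(\nu(S_\sigma)-R(s))^+]}{1-\gamma}.
\end{equation}

Several ideas come from earlier work. Theorem~\ref{thm:stop} and its proof are due to \citet{chen2018}. Exponential moment recursions are a standard tool (\citet{hajek1982}); for concentration of stochastic approximation see \citet{frikha2012}, \citet{chen2023} and \citet{chandak2026}. The comparison in Theorem~\ref{thm:ci}(b) adapts the coupling of BBB. Truncation at a fixed horizon was studied by \citet{wang1997}. The case $\cE=\emptyset$ of Lemma~\ref{lem:bonus} is the one-step form of the inequality of \citet{glazebrook1982}; see also \citet{katehakis1987} and \citet{fay1991} on nearly optimal index rules. We claim no priority for that inequality.

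Section~\ref{sec:fabp} fixes the model and Section~\ref{sec:prelim} treats the nested estimator. Section~\ref{sec:main} proves the two guarantees. Section~\ref{sec:app} specializes the interval to the Bernoulli bandit, and Section~\ref{sec:disc} concludes.

\section{Family of alternative bandit processes}\label{sec:fabp}

There are $A$ independent Markov chains $(S^a_t)_{t\ge0}$, $a\in[A]=\{1,\dots,A\}$, called arms. They have a common Borel state space $\mathcal S$, transition kernel and measurable reward function $R$. At time $t$ a policy chooses an arm $A_t$, earns $\gamma^t$ times the reward of its current state, and advances only that arm. Here $\gamma\in(0,1)$.

\begin{assumption}\label{ass}
$C(s):=\E_s\sum_{t\ge0}\gamma^t|R(S_t)|<\infty$ for every $s\in\mathcal S$.
\end{assumption}

Let $\Gamma_t=\sum_{u<t}\gamma^u$, and let $\T$ be the set of stopping times with values in $\{1,2,\dots\}$ for the natural filtration $(\F_t)$ of one arm. The Gittins index is
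\begin{equation}\label{eq:index}
\nu(s)=\sup_{\tau\in\T}\frac{\E_s\sum_{t<\tau}\gamma^tR(S_t)}{\E_s\Gamma_\tau},
\qquad\text{where}\quad 1\le\Gamma_\tau\le\frac1{1-\gamma}.
\end{equation}
Letting a constant $\tau$ tend to infinity for the lower bound, and using $\Gamma_\tau\ge1$ for the upper bound, gives
\begin{equation}\label{eq:crude}
-(1-\gamma)C(s)\le\nu(s)\le C(s).
\end{equation}
Like BBB, we take as given the \emph{index theorem}: under Assumption~\ref{ass}, a policy $\pi^*$ that always chooses an arm of largest index maximizes the expected total reward (\citet[Theorem 35.9]{lattimore2020}).

\section{Preliminaries}\label{sec:prelim}

This section defines the nested estimator and bounds its error. The bounds are used only in Corollary~\ref{cor}, to show that the hypotheses of the main theorems can be met.

\emph{Hoeffding's lemma} (\citet{hoeffding1963}) states that $\E e^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$ if $X$ has mean zero and lies in an interval of length one. For the average $\bar X$ of $n$ independent such variables it implies
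\begin{equation}\label{eq:moment}
\|\bar X\|_p\le\sqrt{p/n}\qquad(p\ge1).
\end{equation}
Indeed, $U=|\bar X|\sqrt{n/p}$ satisfies $\E U^p\le\E e^{p(U-1)}\le2e^{p/8-p}\le1$.

\subsection{Optimal stopping approximation}

Consider one arm with a fixed initial state. Let $(Z_t)_{t\in[N]}$ be bounded and adapted, and let $\T_N=\{\tau\in\T:\tau\le N\}$. Define recursively
\[
Z^{(k)}_t=Z_t-\sum_{i<k}H^{(i)}_t,\qquad Y_k=\min_{t\in[N]}Z^{(k)}_t,\qquad H^{(k)}_t=\E[Y_k\mid\F_t]\qquad(k\ge1).
\]

\begin{theorem}[{\sc Optimal stopping approximation}]\label{thm:stop}
If $Z$ takes values in an interval of length one, then so does each $Y_k$, and
\[
0\le\inf_{\tau\in\T_N}\E Z_\tau-\sum_{k=1}^K\E Y_k\le\frac1{K+1}.
\]
\end{theorem}

\begin{proof}
Adding a constant to $Z$ adds it to $Y_1$ and leaves the later $Y_k$ unchanged, so assume $Z_t\in[0,1]$. Since $Y_k\le Z^{(k)}_t$, induction gives $0\le Z^{(k+1)}_t\le Z^{(k)}_t$, and hence $1\ge Y_1\ge Y_2\ge\dots\ge0$. As $H^{(k)}_N=Y_k$,
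\[
(K+1)Y_{K+1}\le Y_1+\dots+Y_K+Z^{(K+1)}_N=Z_N\le1.
\]
By optional stopping, the difference in the statement is $\inf_\tau\E Z^{(K+1)}_\tau\ge0$. For the upper bound, stop at the first $t$ with $Z^{(K+1)}_t\le1/(K+1)$.
\end{proof}

\subsection{Simulation approximation}\label{sec:sim}

The nested estimator replaces each conditional expectation by a sample mean. For a path $S$ and $0\le t\le N$, let $S^{t,1},\dots,S^{t,n}$ agree with $S$ up to time $t$ and then evolve independently. Using fresh samples in each recursive call, put
\[
\hat Y_k(S)=\min_{t\in[N]}\Big(Z_t-\sum_{i<k}\hat H^{(i)}_t\Big),\qquad
\hat H^{(k)}_t=\frac1n\sum_{j=1}^n\hat Y_k(S^{t,j}),\qquad
\hat V=\sum_{k=1}^K\hat H^{(k)}_0 .
\]
BBB allow the sample size to vary between calls. Lemma~\ref{lem:range} and Theorems~\ref{thm:ci} and~\ref{thm:policy} cover that case without change.

\begin{lemma}\label{lem:sim}
If $Z$ takes values in an interval of length one, then
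$\E|\hat V-\sum_{k=1}^K\E Y_k|\le3^K\sqrt{\log_2(2N)/n}$.
\end{lemma}

\begin{proof}
Let $p=\log_2(2N)$ and $d_k=\max_{0\le t\le N}\|\hat H^{(k)}_t-H^{(k)}_t\|_p$. A maximum of $N$ variables has $L^p$ norm at most $N^{1/p}\le2$ times the largest of their norms, so $\|\hat Y_k-Y_k\|_p\le2\sum_{i<k}d_i$. Each $S^{t,j}$ has the law of $S$, and \eqref{eq:moment} applies, given $\F_t$, to the variables $Y_k(S^{t,j})-H^{(k)}_t$. Thus $d_k\le2\sum_{i<k}d_i+\sqrt{p/n}$. This gives $d_k\le3^{k-1}\sqrt{p/n}$, and we sum over $k$.
\end{proof}

\section{Gittins index approximation}\label{sec:main}

Fix a state $s$, a horizon $N$, and $R_\ell<R_u$ with $R(s)\in[R_\ell,R_u]$, as is implicit in BBB. Put $\Delta=R_u-R_\ell$ and $c=1/(2\Delta\Gamma_N)$. The SBGIA has two stages.

\begin{itemize}
\item {\bf Truncation.} Let $\sigma=N\wedge\inf\{t\ge1:R(S_t)\notin[R_\ell,R_u]\}$ and
\[
Z_t(\nu)=c\sum_{u<t\wedge\sigma}\gamma^u(\nu-R(S_u)),\qquad f(\nu)=\inf_{\tau\in\T_N}\E_sZ_\tau(\nu).
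\]
The truncated index $\nu_\sigma$ is the root of $f$.

\item {\bf Simulation.} Let $V(\nu)$ be the estimator $\hat V$ for $Z(\nu)$, projected onto $[-1/2,1/2]$. Starting from $\nu_0\in[R_\ell,R_u]$, iterate
\[
\nu_{m+1}=\nu_m-\alpha_mV_m(\nu_m).
\]
The $V_m$ are independent copies of $V$, and the step-sizes are predictable, with $0\le\alpha_m\le M_\alpha$ for a constant $M_\alpha$. The output is $\nu_M$.
\end{itemize}

The function $f$ is an infimum of affine functions with slopes $c\,\E_s\Gamma_{\tau\wedge\sigma}\in[c,1/(2\Delta)]$. Therefore
\begin{equation}\label{eq:slope}
c\le\frac{f(x)-f(y)}{x-y}\le\frac1{2\Delta}\qquad(x\ne y),
\end{equation}
and $f$ is an increasing bijection of $\mathbb R$. Taking $\tau=1$ shows $f(R(s))\le0$, and clearly $f(R_u)\ge0$. Hence $R(s)\le\nu_\sigma\le R_u$.

\subsection{Finite-time error bounds}

We first bound the error of the truncation stage.

\begin{theorem}[{\sc Truncation error bound}]\label{thm:trunc}
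With $W=\gamma^\sigma(\nu(S_\sigma)-R(s))^+$,
\[
0\le\nu(s)-\nu_\sigma\le e_\sigma:=\min\Big\{\frac{\E_sW}{1-\gamma},\ \|W\|_\infty\Big\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:index}, $f(\nu(s))\ge0$, so $\nu_\sigma\le\nu(s)$. Now fix $\tau\in\T$ and split $\sum_{t<\tau}\gamma^t(R(S_t)-\nu_\sigma)$ at time $\sigma$. The terms with $t<\sigma$ have total mean at most $-f(\nu_\sigma)/c=0$. The others occur only if $\tau>\sigma$. By the strong Markov property and \eqref{eq:index} at $S_\sigma$, their total mean given $\F_\sigma$ is then at most
\[
\gamma^\sigma(\nu(S_\sigma)-\nu_\sigma)\,\E_s[\Gamma_{\tau-\sigma}\mid\F_\sigma]\le W\,\E_s[\Gamma_\tau\mid\F_\sigma].
\]
Hence $\nu(s)-\nu_\sigma\le\sup_\tau\E_s[W\Gamma_\tau]/\E_s\Gamma_\tau\le e_\sigma$.
\end{proof}

For the simulation stage, let $\tilde f(\nu)=\E V(\nu)$ and $\epsilon_m=V_m(\nu_m)-\tilde f(\nu_m)$. The accuracy of the estimator enters through a constant $B>0$ such that
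\begin{equation}\label{eq:bias}
|\tilde f(\nu_m)-f(\nu_m)|\le B\quad\text{almost surely, for all }m.
\end{equation}
BBB require $\PP(|V(\nu)-f(\nu)|\le\xi)\ge1-\delta>0$ at each point sampled. This forces $|f(\nu)|\le1/2+\xi$, so $|V(\nu)-f(\nu)|\le1+\xi$ always. Thus \eqref{eq:bias} holds with their constant $B=\xi+\delta$.

Part (a) below is the explicit interval. Part (b) is the form stated by BBB.

\begin{theorem}[{\sc Finite-time confidence interval}]\label{thm:ci}
Assume \eqref{eq:bias} and $\sup_m\alpha_m\le2\Delta$, and put $q_m=1-c\alpha_m$.
\begin{itemize}
\item[(a)] Let $M$ and the step-sizes be deterministic and positive, and let $\delta_2\in(0,1)$. Starting from $r_0=\Delta$ and $v_0=0$, define
\[
r_{m+1}=q_mr_m,\qquad v_{m+1}=q_m^2v_m+\alpha_m^2,\qquad \xi_2=r_M+\sqrt{v_M\log(2/\delta_2)/2}.
\]
Then, with probability at least $1-\delta_2$,
\[
\nu(s)\in\big(\nu_M-\xi_2-B/c,\ \ \nu_M+\xi_2+B/c+e_\sigma\big).
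\]
\item[(b)] The points $\bar\nu=f^{-1}(B)$ and $\underline\nu=f^{-1}(-B)$ satisfy $\bar\nu-\underline\nu\le2B/c$. Let $\bar\nu_0=\nu_0$ and $\bar\nu_{m+1}=\bar\nu_m-\alpha_m(f(\bar\nu_m)-B+\epsilon_m)$, where $M$ and the step-sizes may be random. If $\xi_2,\delta_2$ satisfy $\PP(|\bar\nu_M-\bar\nu|\le\xi_2)\ge1-\delta_2/2$, then, with probability at least $1-\delta_2/2$,
\[
\nu(s)\in\big(\nu_M-\xi_2-2B/c,\ \ \nu_M+\xi_2+2B/c+e_\sigma\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:trunc} it suffices to place $\nu_\sigma$ in these intervals with $e_\sigma$ omitted. By \eqref{eq:slope}, for all $x,y$,
\begin{equation}\label{eq:contract}
x-y-\alpha_m(f(x)-f(y))=\kappa\,(x-y)\quad\text{for some }\kappa\in[0,q_m].
\end{equation}

(a) Let $x_m=\nu_m-\nu_\sigma$. By \eqref{eq:bias} and \eqref{eq:contract}, $x_{m+1}=y_m-\alpha_m\epsilon_m$, where $y_m=x_m-\alpha_m\tilde f(\nu_m)$ satisfies $|y_m|\le q_m|x_m|+\alpha_mB$. Apply Hoeffding's lemma to $\epsilon_m$ given the past, and use $\cosh(a+b)\le e^b\cosh a$ for $b\ge0$. For every $\lambda\ge0$ this gives
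\[
\E\cosh(\lambda x_{m+1})\le e^{\lambda^2\alpha_m^2/8}\,\E\cosh(\lambda y_m)
\le e^{\lambda\alpha_mB+\lambda^2\alpha_m^2/8}\,\E\cosh(q_m\lambda x_m).
\]
Since $|x_0|\le\Delta$ and $q_mB/c+\alpha_mB=B/c$, induction yields
\[
\E\cosh(\lambda x_m)\le\exp\big(\lambda(B/c+r_m)+\lambda^2v_m/8\big)\qquad\text{for all }\lambda\ge0 .
\]
Markov's inequality with $\lambda=4z/v_M$ gives $\PP(|x_M|\ge B/c+r_M+z)\le2e^{-2z^2/v_M}$ for $z>0$. Take $z=\xi_2-r_M$.

(b) By \eqref{eq:slope}, both $\bar\nu-\nu_\sigma$ and $\nu_\sigma-\underline\nu$ lie in $(0,B/c]$. By \eqref{eq:contract},
\[
\bar\nu_{m+1}-\nu_{m+1}=\kappa\,(\bar\nu_m-\nu_m)+\alpha_m\big(B+\tilde f(\nu_m)-f(\nu_m)\big).
\]
The last term lies in $[0,2\alpha_mB]$, so $0\le\bar\nu_m-\nu_m\le2B/c$ for all $m$ by induction. Whenever $|\bar\nu_M-\bar\nu|\le\xi_2$, therefore,
\[
\nu_\sigma-\nu_M=(\bar\nu_M-\nu_M)+(\bar\nu-\bar\nu_M)-(\bar\nu-\nu_\sigma)\in[-\xi_2-B/c,\ \xi_2+2B/c).\qedhere
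\]
\end{proof}

BBB also assume the analogous condition for a lower auxiliary sequence, and conclude at level $1-\delta_2$. Part (b) therefore contains their Theorem~5, subject to the correction \eqref{eq:change}.

\begin{example}[Step-sizes]\label{ex:steps}
A constant step-size $\alpha\le2\Delta$ gives $r_M=\Delta(1-c\alpha)^M$ and $v_M\le\alpha/c$. The choice $\alpha_m=1/(c(m+m_0+1))$ with $m_0\ge\Gamma_N$ gives
\[
r_M=\frac{\Delta m_0}{M+m_0},\qquad v_M=\frac{M}{c^2(M+m_0)^2}.
\]
\end{example}

\begin{example}[The correction is necessary and sharp]\label{ex:counter}
An arm pays $0$ at times $0,\dots,N-1$. Its state at time $1$ reveals whether it is good, which has probability $\theta$. From time $N$ on, a good arm pays $1$ in every period and a bad arm pays $0$. Take $[R_\ell,R_u]=[0,1]$, so that $\sigma=N$ and $\nu_\sigma=0$. Stopping a bad arm at time $1$ and running a good arm for ever longer times shows that
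\[
\nu(s)\ge\frac{\theta\gamma^N}{1-\gamma+\theta\gamma}.
\]
The original term in \eqref{eq:change} equals $\theta\gamma^N/(1-\gamma^N)$. For $\gamma=1/2$, $N=2$ and $\theta=1/4$ this is $1/12$, whereas $\nu(s)\ge1/10$.

Start from $\nu_0=0$. Since $Z(0)\equiv0$, we have $\nu_m=\epsilon_m=0$ for all $m$, and every $B>0$ is admissible. With a constant step-size in $(0,2]$, both auxiliary sequences of BBB are deterministic and converge to $\bar\nu$ and $\underline\nu$ by \eqref{eq:contract}. Their hypotheses thus hold for any $\xi_2,\delta_2>0$ once $M$ is large. Yet their interval misses $\nu(s)$ surely if $\xi_2+2B/c<1/60$. The faulty step, in the proof of their Theorem~3, is the restriction of a supremum of ratios to $\tau\ge\sigma$, which can enlarge the denominator.

In this example $e_\sigma=\gamma^N\min\{\theta/(1-\gamma),1\}$. Theorem~\ref{thm:trunc} is therefore an equality at $\theta=1$ and is asymptotically exact as $\theta\to0$, for every $\gamma$ and $N$.
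\end{example}

To make the interval short, and later to analyze the policy, we need the range of the iterates.

\begin{lemma}\label{lem:range}
Almost surely, $\nu_m\in I:=[R_\ell-M_\alpha/2,\ R_u+M_\alpha/2]$ for all $m$.
\end{lemma}

\begin{proof}
If $\nu>R_u$, every path of $Z(\nu)$ is positive and is smallest at $t^*=1$. If $\nu<R_\ell$, every path is negative and is smallest at $t^*=N$. The paths $S^{t,j}$ share the value $Z_t$, so $\hat H^{(1)}_t\le Z_t$, with equality at $t^*$. Hence $\hat Y_2\equiv0$, and inductively $\hat Y_k\equiv0$ for all $k\ge2$. Thus $V(\nu)$ has the sign of $Z(\nu)$. A step taken outside $[R_\ell,R_u]$ therefore points towards that interval, and no step is longer than $M_\alpha/2$.
\end{proof}

\begin{corollary}\label{cor}
If $M_\alpha\le2\Delta$ and all sample sizes equal $n$, then \eqref{eq:bias} holds with
\[
B=\frac1{K+1}+3^K\sqrt{\frac{\log_2(2N)}n}+\frac{M_\alpha}{4\Delta}.
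\]
For any $\eta,\delta_2>0$, the parameters can be chosen so that $\PP(|\nu_M-\nu(s)|\le\eta)\ge1-\delta_2$, with $M_\alpha\le2\Delta$ and with $R_\ell,R_u,N$ not depending on $\delta_2$.
\end{corollary}

\begin{proof}
Both $Z_t(\nu)$ and $f(\nu)$ lie between $\min(0,\nu-R_u)/(2\Delta)$ and $\max(0,\nu-R_\ell)/(2\Delta)$. For $\nu\in I$ this range has length at most one and lies within $M_\alpha/(4\Delta)$ of $[-1/2,1/2]$. Hence $|V-f|\le|\hat V-f|+M_\alpha/(4\Delta)$, and Theorem~\ref{thm:stop} and Lemma~\ref{lem:sim} give the first claim.

By \eqref{eq:crude}, $\E_sW\le\E_s[\gamma^\sigma|R(s)|+\sum_{t\ge\sigma}\gamma^t|R(S_t)|]$. By dominated convergence this tends to zero as $N,R_u,-R_\ell\to\infty$. Fix these so that $e_\sigma\le\eta/2$. By Example~\ref{ex:steps}, a small constant step-size $M_\alpha$, followed by large $K$, $n$ and $M$, makes $\xi_2+B/c\le\eta/2$ in Theorem~\ref{thm:ci}(a).
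\end{proof}

\subsection{An $\epsilon$-optimal policy}

Let $X_t$ be the vector of states of the arms at time $t$, and let $J(x)$ be the optimal value from $x=(s^1,\dots,s^A)$. The loss from choosing arm $a$ once and acting optimally afterwards is
\[
L(x,a)=J(x)-R(s^a)-\gamma\,\E[J(X_1)\mid X_0=x,\ A_0=a].
\]
We use twice that no policy can collect $R(S^a_u)$ before time $u$, so this reward always receives a weight in $[0,\gamma^u]$.

\begin{lemma}\label{lem:bonus}
Let $\cE\subseteq[A]$. Put $g_b=0$ for $b\in\cE$ and $g_b=\nu(s^b)$ otherwise. Then, for every arm $a$,
\[
L(x,a)\le\frac{\max_bg_b-g_a}{1-\gamma}+\sum_{b\in\cE}C(s^b).
\]
\end{lemma}

\begin{proof}
Take $z>(\max_bg_b-g_a)/(1-\gamma)$. Set the rewards of the arms in $\cE$ to zero, so that each arm $b$ has index $g_b$. Then add a bonus $z$ to the first pull of arm $a$. The result is an FABP on finitely many copies of $\mathcal S$, and it satisfies Assumption~\ref{ass}. By \eqref{eq:index}, the bonus raises the initial index of arm $a$ by at least $(1-\gamma)z$. So the index policy $\pi'$ of the new problem starts with $a$, and by the index theorem it earns there at least as much as $\pi^*$.

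Run both policies on the same paths of the arms. Removing the bonus changes the difference of their values by at most $z$. Restoring the rewards of an arm $b$ changes it by at most $C(s^b)$. In the original problem $\pi'$ therefore earns at least $J(x)-z-\sum_{b\in\cE}C(s^b)$. As it starts with $a$, it earns at most $J(x)-L(x,a)$. Let $z$ decrease to its lower limit.
\end{proof}

In the next theorem, the parameters of the SBGIA may depend on the state at which it is run.

\begin{theorem}[{\sc $\epsilon$-optimal policy}]\label{thm:policy}
Let $\epsilon>0$ and $\eta=(1-\gamma)^2\epsilon/4$, and put
\[
D(s)=(1-\gamma)C(s)+\max(|R_\ell|,|R_u|)+M_\alpha/2 .
\]
In each period, let $\pi$ run the SBGIA afresh at the state of every arm and choose an arm with the largest output. Suppose that, at each such state $s$, the output $\nu_M(s)$ satisfies
\begin{equation}\label{eq:hyp}
\PP\big(|\nu_M(s)-\nu(s)|>\eta\big)\le\frac{\eta}{A\,D(s)}.
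\end{equation}
Then the expected total reward of $\pi$ is at least $J(X_0)-\epsilon$.
\end{theorem}

\begin{proof}
We may assume $A\ge2$. Fix $x$ and write $\hat\nu_a=\nu_M(s^a)$, $D_a=D(s^a)$ and $\rho_a=D_a-(1-\gamma)C(s^a)$. By Lemma~\ref{lem:range}, $|\hat\nu_a|\le\rho_a$. We apply Lemma~\ref{lem:bonus} with $\cE=\{a:AD_a\le\eta\}$, the set of arms for which \eqref{eq:hyp} says nothing.

Let $F_a=\{|\hat\nu_a-g_a|>\eta\}$. For $a\in\cE$ this event is null, because $\rho_a\le\eta$. For $a\notin\cE$ it has probability at most $\eta/(AD_a)<1$, which forces $g_a\le\rho_a+\eta$. Also $g_a\ge-(1-\gamma)C(s^a)$ by \eqref{eq:crude}. So for every arm,
\[
g_a-\hat\nu_a\le\eta+2D_a\mathbf 1_{F_a},\qquad \hat\nu_a-g_a\le\eta+D_a\mathbf 1_{F_a}.
\]
Let $b$ be a fixed maximizer of $g_b$, and let $\hat a$ be the chosen arm. Then $g_b-g_{\hat a}\le(g_b-\hat\nu_b)+\max_a(\hat\nu_a-g_a)$, so Lemma~\ref{lem:bonus} gives
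\[
(1-\gamma)\,\E L(x,\hat a)\le\Big(\eta+\frac{2\eta}A\Big)+\Big(\eta+\frac{(A-|\cE|)\eta}A\Big)+\frac{|\cE|\eta}A\le4\eta .
\]

Finally, $\gamma^tJ(X_t)$ is the conditional mean of the reward earned from time $t$ on by switching to $\pi^*$. Hence $\gamma^t\E_\pi|J(X_t)|\le\E\sum_{a,u}\gamma^{\max(u,t)}|R(S^a_u)|$, which tends to zero by Assumption~\ref{ass}. The definition of $L$ therefore telescopes, and the total loss of $\pi$ equals
\[
\sum_{t\ge0}\gamma^t\,\E_\pi L(X_t,A_t)\le\frac{4\eta}{(1-\gamma)^2}=\epsilon.\qedhere
\]
\end{proof}

\begin{remark}
Condition \eqref{eq:hyp} is that of Theorem~6 of BBB, and Corollary~\ref{cor} shows that it can be met. Their proof uses $\nu(s)\le(1-\gamma)C(s)$, which fails for an arm that pays $1$ once and then nothing. The argument above does not use this inequality.
\end{remark}

\section{Application to Bayesian multi-armed bandits}\label{sec:app}

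In the Bernoulli bandit, the state is a posterior distribution and the reward is its mean. Taking $[R_\ell,R_u]=[0,1]$ gives $\sigma=N$, $1/c\le2/(1-\gamma)$ and $e_\sigma\le\gamma^N$. The truncation bound $\gamma^N/(1-\gamma^N)$ used in the Bernoulli experiments of BBB thus remains valid. With the decreasing step-sizes of Example~\ref{ex:steps}, Theorem~\ref{thm:ci}(a) gives $\nu(s)\in(\nu_M-w,\ \nu_M+w+\gamma^N)$ with probability at least $1-\delta_2$, where
\[
w=\frac{m_0}{M+m_0}+\frac2{1-\gamma}\left(B+\sqrt{\frac{\log(2/\delta_2)}{2M}}\right).
\]

\section{Discussion and conclusion}\label{sec:disc}

The finite-time guarantees for the SBGIA rest on two observations. Up to bias, the mean step of the iteration is a contraction, which gives the confidence interval. A one-time bonus closes an index gap, which gives the policy bound. The proof needs no auxiliary process on path space, no mean-square recursion and no asymptotic lemma to solve it. The ingredients that BBB import from \citet{chen2018} and \citet{glazebrook1982} are each replaced by a proof of a paragraph or two.

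The direct route also sharpens the explicit interval. Its bias term is $B/c$ instead of $2B/c$, and its radius grows like $\sqrt{\log(1/\delta_2)}$ instead of $\delta_2^{-1/2}$. The asymptotic convergence results of BBB are separate from these guarantees and have not been treated here.

\end{document}
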